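\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dbl}{\mathrm{db}}
\newcommand{\sbl}{\mathrm{sb}}
\newcommand{\Tk}{\mathcal{T}_k}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the smallest maximal correlation coefficient\\ for monotone statistics of overlapping blocks}
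\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a result of B\"ucher and Staud, the maxima of two long blocks of iid observations, shifted by a fraction $\zeta$ of their length, have a limit law with maximal correlation $1-\zeta$. We determine how small this coefficient can be, in the Poisson limit, when the maximum is replaced by a monotone function of the $k$ largest observations that has a continuous distribution. For fixed $\zeta\in(0,1)$, the infimum is of exact order $(\log\log k)^2/\log k$. In the same class, the smallest constant with which the variance inequality between sliding and disjoint blocks holds for all test functions is of exact order $(\log k)^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The largest values in a long block of independent and identically distributed (iid) observations are described by a unit rate Poisson process $\eta$ on $(0,\infty)$, with points $\Gamma_1<\Gamma_2<\cdots$. Under the domain of attraction condition with index $\gamma$, the $k$ largest standardized observations in a block of length $r$ converge weakly to $((\Gamma_i^{-\gamma}-1)/\gamma)_{i\le k}$ as $r\to\infty$ \citep[Section 2.1]{DehFer06}. If a second block is shifted by $\lfloor r\zeta\rfloor$ time points, where $\zeta\in[0,1]$, the convergence holds jointly, and the two limiting processes are
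\begin{equation}\label{eq:model}
\eta=\omega+\chi,\qquad \eta'=\omega+\chi'.
\end{equation}
Here $\omega,\chi,\chi'$ are independent Poisson processes with rates $1-\zeta,\zeta,\zeta$. All results of this note concern this limit model. For a statistic $T=T(\eta)$, we write $T'=T(\eta')$ and consider the maximal correlation coefficient
\[
R_\zeta(T):=R(T,T')=\sup_{g,h}\Corr(g(T),h(T')).
\]
The asymptotic variances of the sliding and the disjoint blocks average of $F=h(T)$ are
\[
\sigma^2_\sbl(F):=2\int_0^1\Cov_\zeta(F,F')\diff\zeta,\qquad \sigma^2_\dbl(F):=\Var(F).
\]
Throughout, $g$ and $h$ range over the functions with $\Var(g(T)),\Var(h(T))\in(0,\infty)$.

The pair $(\Gamma_1,\Gamma_1')$ has a bivariate Marshall Olkin distribution \citep{MarOlk67}. Settling a conjecture of \citet{Lin16}, \citet{BucSta24} computed the maximal correlation of that family. For the block maximum, their formula reads $R_\zeta(T)=1-\zeta$, and integrating it gives the inequality $\sigma^2_\sbl\le\sigma^2_\dbl$ of \citet{Zou21}. The constant one in this inequality cannot be lowered for the block maximum. On the other hand, $R_\zeta(T)\le1-\zeta$ holds for every statistic $T$; for finite samples, see \citet{DKS01}, \citet{Yu08} and \citet[Corollary 1.7]{ChaChe24}. The maximum is thus a worst case, and one may ask how much the two bounds can improve for another summary of the largest observations. Methods that use several large order statistics per block go back to \citet{Wei78} and \citet{Smi86}, and sliding blocks versions for $k=2$ are studied by \citet{BucHau25}.

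We ask of a summary only that it does not decrease when the observations increase, and that it has no atoms. Thus, let $\Tk$ be the class of all $T=t(\Gamma_1,\dots,\Gamma_k)$ with a continuous distribution function, where $t$ is measurable and non-increasing for the componentwise order on $\{0<x_1\le\dots\le x_k\}$. The first main result, proved in Section~\ref{sec:corr}, is that for fixed $\zeta\in(0,1)$ and $k\to\infty$,
\begin{equation}\label{eq:res1}
\inf_{T\in\Tk}R_\zeta(T)\asymp\frac{(\log\log k)^2}{\log k}.
\end{equation}
The second one, proved in Section~\ref{sec:var}, is that
\begin{equation}\label{eq:res2}
\inf_{T\in\Tk}\ \sup_h\frac{\sigma^2_\sbl(h(T))}{\sigma^2_\dbl(h(T))}\asymp\frac1{\sqrt{\log k}}.
\end{equation}
Both bounds can hence be improved by an arbitrarily large factor, but only at these slow rates. The examples attaining the rates are built from a high-dimensional Marshall Olkin model whose shocks are frozen.

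We are not aware of earlier bounds of either kind for the class $\Tk$. The closest results concern the noise sensitivity of Boolean functions \citep{BKS99}; see \citet{LPY21} for the Poisson setting. For a balanced monotone function of $m$ fair bits, the work of \citet{KKL88} yields a correlation of order at least $(\log m)^2/m$ under a fixed amount of noise. Very sensitive monotone functions were given by \citet{MosODo03}, one of them based on the random formulas of \citet{Tal96}, and our examples adapt that idea. Equation~\eqref{eq:res1} says that $k$ order statistics behave like $\log k$ bits in this respect. It does not follow from the Boolean results: an element of $\Tk$ may depend on all $k$ order statistics, the Poisson noise operator is not hypercontractive \citep[see][]{NPY20}, and an upper bound on $R_\zeta(T)$ has to cover all square-integrable functions of an atomless variable.

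\section{The maximal correlation for monotone block statistics}
\label{sec:corr}

Let $N(t)=\eta((0,t])$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $T\in\Tk$, let $f$ be the indicator of the event that $T$ exceeds a fixed median of its distribution, so that $\E f=1/2$.

\begin{theorem}\label{theo:corr}
\emph{(a)} For all sufficiently large $k$, all $T\in\Tk$ and all $\zeta\in(0,1)$,
\[
R_\zeta(T)\ge\Corr(f,f')\ge c\,(1-\zeta)^2\,\frac{(\log\log k)^2}{\log k}.
\]
\emph{(b)} For each $\zeta\in(0,1)$ and all $k\ge k_0(\zeta)$, there exists $T\in\Tk$ with
\[
R_\zeta(T)\le\frac C\zeta\,\frac{(\log\log k)^2}{\log k}.
\]
\end{theorem}

Part (b) comes from the following family of examples, which is used again in Section~\ref{sec:var}.

\begin{proposition}\label{prop:ex}
There is an absolute constant $C_0\ge1$ such that, for all sufficiently large integers $m$ and all $w\in[C_0\log m,m^{1/4}]$, some $T\in\mathcal T_{8^m}$ satisfies
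\[
R_\zeta(T)\le C\big(e^{-cw\sqrt\zeta}+w^2/m\big)\qquad\text{for all }\zeta\in[0,1].
\]
\end{proposition}

For a square-integrable $F=F(\eta)$, put $D_uF=F(\eta+\delta_u)-F(\eta)$ and $\kappa_F(\zeta)=\Cov_\zeta(F,F')$. Define a seminorm by $[F]_\zeta=\|\E[F\mid\omega]\|_2\le\|F\|_2$. Since $\eta$ and $\eta'$ are conditionally iid given $\omega$, we have $[F]_\zeta^2=\E[FF']=\kappa_F(\zeta)+(\E F)^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:diag}
R_\zeta(T)=\sup_h\kappa_{h(T)}(\zeta)/\Var(h(T)).
\end{equation}

Two lemmas from the literature are needed. Parts (a) and (b) of the first are standard consequences of the chaos expansion, Mehler's formula and the Mecke equation \citep[Chapters 4, 18 and 20]{LasPen18}. Part (c) is due to \citet{Wu00}; see also \citet[Corollary 1.3]{NPY20}.

\begin{lemma}\label{lem:poisson}
\emph{(a)} For square-integrable $F=F(\eta)$, there are $W_n\ge0$, with $W_1=\int(\E D_uF)^2\diff u$, such that $\kappa_F(\zeta)=\sum_{n\ge1}(1-\zeta)^nW_n$. If $\E\int(D_uF)^2\diff u<\infty$, then
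\[
-\frac{\mathrm d}{\mathrm d\zeta}\kappa_F(\zeta)=\int_0^\infty\E[D_uF(\eta)\,D_uF(\eta')]\diff u,\qquad\zeta\in(0,1).
\]
\emph{(b)} Let $F$ be a bounded function of a Poisson process of rate $s$ on a Borel set $I$. Then
\[
s\int_I(\E D_uF)^2\diff u\le\Var(F)\le s\int_I\E[(D_uF)^2]\diff u.
\]
If $I$ is bounded and $\nu$ is the number of points, then $s\int_I\E[F+D_uF]\diff u=\E[\nu F]$.

\noindent\emph{(c)} If $F>0$ in \emph{(b)}, then $\E[F\log F]-\E F\log\E F\le s\int_I\E[(D_uF)^2/F]\diff u$.
\end{lemma}

Let $H(p)=-p\log p-(1-p)\log(1-p)$. The next lemma is Proposition 4 in the arXiv version of \citet{Kel11}. It is stated there for uniform variables, which covers the case below because every random element of a standard Borel space has the law of a function of a uniform variable.

\begin{lemma}[\citealp{Kel11}]\label{lem:keller}
Let $F$ be a $\{0,1\}$-valued function of finitely many independent random elements of standard Borel spaces, with $\E F=1/2$. Let $F_j$ be the conditional expectation of $F$ given all elements but the $j$th. If $\E H(F_j)\le\delta\le1/4$ for all $j$, then $\sum_j\E H(F_j)\ge c\log(1/\delta)$.
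\end{lemma}

We apply this to the restrictions of $\eta$ to dyadic intervals. With $\Gamma_0=0$, the $i$th point of $\eta+\delta_u$ is $\Gamma_i\wedge(\Gamma_{i-1}\vee u)$. The monotonicity of $T\in\Tk$ therefore implies that
\begin{equation}\label{eq:mono}
D_uf\in\{0,1\},\qquad u\mapsto D_uf\text{ is non-increasing},\qquad D_uf=0\text{ for }u\ge\Gamma_k.
\end{equation}
Put $a(u)=\E D_uf$ and $b_\zeta(u)=[D_uf]_\zeta$. Both functions are non-increasing, and $a\le b_\zeta$. For a Borel set $I$, let $\Inf(I)=\E H(\E[f\mid\eta|_{I^c}])$. We will also use that
\begin{equation}\label{eq:H}
H(p)\le Cp(1-p)\log m+Cm^{-2}\qquad(p\in[0,1],\ m\ge3).
\end{equation}
For $p\le1/2$, this follows from $H(p)\le p\log(e/p)$ by distinguishing whether $p\ge m^{-3}$, and the other case is symmetric. The next lemma is the main step towards the lower bound.

\begin{lemma}\label{lem:cell}
Let $T\in\Tk$, $m\ge3$ and $\zeta\in(0,1)$, and let $\lambda=2^j\ge(\log m)^2$ for an integer $j$. Then
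\[
\Inf((\lambda,2\lambda])\le C\sqrt{\lambda/(1-\zeta)}\;b_\zeta(\lambda)+Cm^{-2}.
\]
\end{lemma}

\begin{proof}
Let $I=(\lambda,2\lambda]$, and attach independent standard uniform marks to the points of $\eta$ in $I$. For $0\le n\le j$, let $\eta_n$ consist of the points with mark at most $2^{-n}$. This is a Poisson process of rate $2^{-n}$ on $I$, independent of $\mathcal H_n=\sigma(\eta-\eta_0,\dots,\eta-\eta_n)$. Its number of points $\nu_n$ has mean $\mu_n=2^{-n}\lambda\ge1$. Let $M_n=\E[f\mid\mathcal H_n]$, so that $\Inf(I)=\E H(M_0)$. As a function of $\eta-\eta_n$, it satisfies $D_uM_n=\E[D_uf\mid\mathcal H_n]$.

Put $Q_n(i)=1+\sqrt{\mu_n}+|i-\mu_n|$ and
\[
\Psi_n=\frac{\nu_n}{Q_n(\nu_n-1)}-\frac{\mu_n}{Q_n(\nu_n)}
=\frac{\nu_n-\mu_n}{Q_n(\nu_n-1)}+\mu_n\Big\{\frac1{Q_n(\nu_n-1)}-\frac1{Q_n(\nu_n)}\Big\}.
\]
The first expression shows that $\E\Psi_n=0$, and the second that $|\Psi_n|\le2$. The last identity in Lemma~\ref{lem:poisson}(b), applied to $f/Q_n(\nu_n-1)$ as a function of $\eta_n$, yields
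\[
2^{-n}\int_I\E\Big[\frac{D_uf}{Q_n(\nu_n)}\,\Big|\,\mathcal H_n\Big]\diff u
=\E[f\Psi_n\mid\mathcal H_n]=\E[(f-M_n)\Psi_n\mid\mathcal H_n]\le4M_n(1-M_n).
\]
For $u\in I$, the Cauchy--Schwarz inequality and \eqref{eq:mono} give
\[
(D_uM_n)^2\le\E[Q_n(\nu_n)D_\lambda f\mid\mathcal H_n]\;\E[D_uf/Q_n(\nu_n)\mid\mathcal H_n].
\]
Consequently,
\begin{equation}\label{eq:grad}
2^{-n}\int_I(D_uM_n)^2\diff u\le4M_n(1-M_n)\,\E[Q_n(\nu_n)D_\lambda f\mid\mathcal H_n].
\end{equation}

Now let $1\le n\le j$. Given $\mathcal H_{n-1}$, the variable $M_n$ is a function of $\eta_{n-1}-\eta_n$, which has rate $2^{-n}$. Apply Lemma~\ref{lem:poisson}(c) conditionally to $M_n+\delta$ and to $1-M_n+\delta$, add the two inequalities, insert \eqref{eq:grad} and let $\delta\downarrow0$. This gives
\[
\E H(M_{n-1})-\E H(M_n)\le4\,\E[Q_n(\nu_n)D_\lambda f].
\]
Let $Y=\eta(I)-\lambda$, an integer. Given $\eta$, the variable $\nu_n$ is binomial with parameters $\lambda+Y$ and $2^{-n}$, whence
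\[
\E[Q_n(\nu_n)\mid\eta]\le2\sqrt{\mu_n}+2^{-n/2}\sqrt{\lambda+|Y|}+2^{-n}|Y|\le3\cdot2^{-n/2}(\sqrt\lambda+|Y|).
\]
Moreover, $\E[M_j(1-M_j)]=\E\Var(f\mid\mathcal H_j)\le2^{-j}\int_Ia(u)\diff u\le a(\lambda)$ by Lemma~\ref{lem:poisson}(b). Summing over $n$, and using \eqref{eq:H} and $\log m\le\sqrt\lambda$ to bound $\E H(M_j)$, we obtain
\[
\Inf(I)\le C\sqrt\lambda\,a(\lambda)+C\,\E[|Y|D_\lambda f]+Cm^{-2}.
\]
Finally, $\tilde Y=\omega(I)/(1-\zeta)-\lambda$ satisfies $\E[\tilde Y\mid\eta]=Y$ and $\E\tilde Y^2=\lambda/(1-\zeta)$. Therefore
\[
\E[|Y|D_\lambda f]\le\E[|\tilde Y|D_\lambda f]=\E\big[|\tilde Y|\,\E[D_\lambda f\mid\omega]\big]\le\sqrt{\lambda/(1-\zeta)}\;b_\zeta(\lambda),
\]
and the claim follows from $a\le b_\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:corr}]
(a) Let $m=\lceil3\log_2k\rceil$, and fix $\zeta\in(0,1)$. By Lemma~\ref{lem:poisson}(a), which applies in view of \eqref{eq:mono},
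\[
A:=-\frac{\mathrm d}{\mathrm d\zeta}\kappa_f(\zeta)=\int_0^\infty b_\zeta(u)^2\diff u.
\]
Since $\kappa_f(1)=0$, the assertion follows by integration once we show that $A\ge c(1-\zeta)(\log m)^2/m$. For this purpose, we may assume that $A\le(1-\zeta)(\log m)^2/m$.

Choose $j_0$ with $(\log m)^2\le2^{j_0}<2(\log m)^2$. Partition $(0,\infty)$ into the intervals $I_j=(2^j,2^{j+1}]$, $j_0\le j<m$, and the set $I_*=(0,2^{j_0}]\cup(2^m,\infty)$. As $b_\zeta$ is non-increasing, $\sum_j2^jb_\zeta(2^j)^2\le2A$. Lemma~\ref{lem:cell} thus gives
\[
\max_j\Inf(I_j)\le\frac{C\log m}{\sqrt m},\qquad\sum_j\Inf(I_j)\le C\sqrt{\frac{mA}{1-\zeta}}+\frac Cm.
\]
Further, $a(u)\le\Prob(\Gamma_k>u)\le2k^2/u^2$, so that $\int_{I_*}a(u)\diff u\le(2^{j_0}A)^{1/2}+2/k$. Lemma~\ref{lem:poisson}(b) and \eqref{eq:H} then yield $\Inf(I_*)\le C(\log m)^3/\sqrt m$. For $k$ larger than an absolute constant, Lemma~\ref{lem:keller} applies with $\delta=m^{-1/3}$ and gives
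\[
c\log m\le1+C\sqrt{mA/(1-\zeta)}.
\]
This is the required bound on $A$.

(b) Apply Proposition~\ref{prop:ex} with $m=\lfloor\log_8k\rfloor$ and $w=(C_0\vee c^{-1})\zeta^{-1/2}\log m$, where $c$ is the constant in that proposition. For large $k$ we have $w\le m^{1/4}$, and $\mathcal T_{8^m}\subset\Tk$.
\end{proof}

It remains to construct the examples. A maximal correlation can be driven by very rare events, so these cannot be discarded merely because their probability is small. The following lemma serves that purpose instead.

\begin{lemma}\label{lem:far}
Let $n,t>0$. Let $B=\{N(t)\ge n\}$ if $n\ge t$, and $B=\{N(t)\le n\}$ if $n<t$. Every square-integrable $F$ that vanishes outside $B$ satisfies $[F]_\zeta^2\le\exp\{-\zeta(\sqrt n-\sqrt t)^2\}\,\|F\|_2^2$.
\end{lemma}

\begin{proof}
Let $z=\sqrt{n/t}$ and $V=z^{N(t)}$. On $B$,
\[
\frac{\E[V'\mid\eta]}V=\Big(1-\zeta+\frac\zeta z\Big)^{N(t)}e^{\zeta t(z-1)}\le e^{\zeta n(1/z-1)+\zeta t(z-1)}=e^{-\zeta(\sqrt n-\sqrt t)^2}.
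\]
Now take expectations in $2FF'\le F^2V'/V+(F')^2V/V'$ and use that $(\eta,\eta')$ is exchangeable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Put
\[
\theta=w/m,\qquad\eps=w^2/m,\qquad q=\lceil1/\eps\rceil,\qquad\beta=e^{-cw\sqrt\zeta}+\eps,
\]
where the constant in $\beta$ may be decreased along the way. Note that $1/m\le\eps\le m^{-1/2}$ and $q\le2m/(\log m)^2$. For $\zeta\le2m^{-1/2}$, the number $\beta$ is bounded away from zero and there is nothing to prove. We may hence assume $\zeta\ge m^{-1/2}$. In the first three steps we construct a statistic $J$ with $q$ values, and in the last step we remove its atoms.

\medskip\noindent\emph{Step 1: monotone bits.} Define the random set
\[
X=\{i\in\{m+1,\dots,2m\}:\Gamma_{2^i}\le2^i\},
\]
so that $i\in X$ means $N(2^i)\ge2^i$. We claim that, for each $p\ge2$,
\begin{equation}\label{eq:bits}
\big\||X|-\E|X|\big\|_p+\big\||X\triangle X'|-\E|X\triangle X'|\big\|_p\le C_p\sqrt m,\qquad\E|X\triangle X'|\ge cm\sqrt\zeta.
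\end{equation}

Let $z_i=\ind(i\in X)$ for all $i$, or $z_i=\ind(i\in X\triangle X')$ for all $i$. Let $\E_j$ be the conditional expectation given the restriction of $(\eta,\eta')$ to $(0,2^j]$ if $j\ge0$, and $\E_j=\E$ if $j<0$. For $0\le j<i$, replace this restriction by an independent copy. Then $N(2^j)$ changes by at most $C2^{j/2}$ in $L^1$, while the independent count $N(2^i)-N(2^j)$ has no atom larger than $C2^{-i/2}$. The same is true for $\eta'$. Hence $z_i$ changes with probability at most $C2^{(j-i)/2}$, and Jensen's inequality gives $\|\E_jz_i-\E z_i\|_p\le C2^{(j-i)/(2p)}$. This bound is trivial for $j=i$ and for $j<0$. In
\[
\sum_i(z_i-\E z_i)=\sum_{l\ge0}\sum_i(\E_{i-l}-\E_{i-l-1})z_i,
\]
each inner sum is a sum of $m$ martingale differences. By Burkholder's inequality, its $L^p$-norm is at most $C_p\sqrt m\,2^{-l/(2p)}$. This proves the first part of \eqref{eq:bits}.

For the second part, suppose first that $\zeta\le1/2$. The counts of $\omega,\chi,\chi'$ in $(0,2^i]$ are independent Poisson variables with means at least $2^m/\sqrt m$. When two of them are fixed, the event $\{i\in X\setminus X'\}$ restricts the third to an interval. Replacing them by normal variables one at a time, we obtain from the Berry--Esseen theorem and the bivariate normal orthant formula that
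\[
\Prob(i\in X\triangle X')=\pi^{-1}\arccos(1-\zeta)+O(m^{1/4}2^{-m/2})\ge c\sqrt\zeta.
\]
By Lemma~\ref{lem:poisson}(a), the left-hand side is non-decreasing in $\zeta$, which covers $\zeta>1/2$.

Let $s=(|X|-\E|X|)\log(1+\theta)$, so that $\|s\|_p\le C_p\sqrt\eps\le C_pm^{-1/4}$. By \eqref{eq:bits} and Markov's inequality with $p=25$, the event
\[
\Omega=\big\{|s|\vee|s'|\le1/\log m,\ |X\triangle X'|\ge cm\sqrt\zeta\big\}
\]
satisfies $\Prob(\Omega^c)\le Cm^{-6}$ if $c$ is small enough.

\medskip\noindent\emph{Step 2: Marshall Olkin shocks.} For each $S\subset\{m+1,\dots,2m\}$, including the empty set, let $Z_S$ be exponential with rate $\theta^{|S|}$. These shocks are independent of each other and of the Poisson processes. The variable
\[
L(x)=\min_{S\subset x}Z_S
\]
is exponential with rate $(1+\theta)^{|x|}$, and it is non-increasing in the set $x$. The pair $(L(x),L(y))$ has a Marshall Olkin distribution whose common shock has rate $(1+\theta)^{|x\cap y|}$. By Theorem 2.1 of \citet{BucSta24}, the maximal correlation of such a pair is the rate of the common shock divided by the geometric mean of the marginal rates. In particular,
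\begin{equation}\label{eq:mo}
R(L(x),L(y))\le(1+\theta)^{-|x\triangle y|/2}.
\end{equation}
(This inequality also follows from Lemma~\ref{lem:poisson}(a) and the Cauchy--Schwarz inequality, by viewing each margin as the first point of a Poisson process and the common shock as the first point of a thinning.) Define
\[
U=\exp\{-(1+\theta)^{\E|X|}L(X)\},\qquad J=\lceil qU\rceil\in\{1,\dots,q\},
\]
and define $J'$ from $X'$ with the same shocks. Given $X$, the variable $U$ has density $\rho u^{\rho-1}$ on $(0,1)$, where $\rho=e^s$. If $|s|\le1/\log m$, then $u^{\rho-1}\in[e^{-2},e^2]$ for $u\in[1/q,1]$. Since also $\Prob(J=1\mid X)=q^{-\rho}$, we then have
\begin{equation}\label{eq:flat}
c/q\le\Prob(J=i\mid X)\le C/q\qquad(1\le i\le q).
\end{equation}
The same bounds follow for $\Prob(J=i)$.

Let $h\in\R^q$ satisfy $\sum_ih_i=0$ and $\sum_ih_i^2=q$. If $|s|\le1/\log m$, then $\E[h_J^2\mid X]\le C$ by \eqref{eq:flat}, and
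\[
|\E[h_J\mid X]|=\Big|\int_0^1h_{\lceil qu\rceil}(\rho u^{\rho-1}-1)\diff u\Big|\le\frac{|\rho-1|}{\sqrt{2\rho-1}}\le C|s|.
\]
Together with \eqref{eq:mo}, this gives $\E[h_Jh_{J'}\mid X,X']\le C|ss'|+Ce^{-cw\sqrt\zeta}$ on $\Omega$. Outside $\Omega$ we use $|h_Jh_{J'}|\le q$. As $\E|ss'|\le C\eps$, we arrive at
\begin{equation}\label{eq:annealed}
\E[h_Jh_{J'}]\le C\beta.
\end{equation}

\medskip\noindent\emph{Step 3: freezing the shocks.} Let $\Pi_\zeta(i,j)$ be the conditional probability of $\{J=i,J'=j\}$ given the shocks. Let $(\tilde X,\tilde X')$ be an independent copy of $(X,X')$, and define $(\tilde J,\tilde J')$ from it with the same shocks. Then
\[
\Var(\Pi_\zeta(i,j))=\E\Cov\big(\ind(J=i,J'=j),\ind(\tilde J=i,\tilde J'=j)\mid X,X',\tilde X,\tilde X'\big).
\]
Fix the four sets, and delete from the minima $L(X)$ and $L(X')$ all shocks $Z_S$ with $S\subset\tilde X$ or $S\subset\tilde X'$, where $\min\emptyset=\infty$. The modified minima are independent of $(\tilde J,\tilde J')$. The conditional covariance is therefore at most the probability that the deletion changes one of the two minima. The minimum $L(x)$ is attained at a subset of $y$ with probability $(1+\theta)^{-|x\setminus y|}$, so
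\[
\Var(\Pi_\zeta(i,j))\le4\,\E\big[(1+\theta)^{-|X\setminus\tilde X|}\big]\le C(e^{-cw}+m^{-6})\le Cm^{-6}.
\]
The second inequality uses $2|X\setminus\tilde X|=|X\triangle\tilde X|+|X|-|\tilde X|$ and the event $\Omega$ for $\zeta=1$. The third holds if $C_0$ is large enough.

Let $\mathcal Z$ be the set of powers of $1/2$ in $[m^{-1/2},1]$, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. For large $m$,
\[
\E\sum_{\zeta\in\mathcal Z}q^2\|\Pi_\zeta-\E\Pi_\zeta\|_{\mathrm F}^2\le Cq^4m^{-6}\log m\le m^{-2}.
\]
We may thus fix positive values of the shocks such that $q\|\Pi_\zeta-\E\Pi_\zeta\|_{\mathrm F}\le1/m$ for all $\zeta\in\mathcal Z$. From now on, $J$ is a deterministic, non-increasing function of $\Gamma_1,\dots,\Gamma_{4^m}$.

Freezing changes each $\Prob(J=i)$ by at most $1/m=o(1/q)$. Hence $\pi_i:=\Prob(J=i)\in[c/q,C/q]$, and $\Var(h_J)\ge c$ for the vectors $h$ of Step 2. For $\zeta\in\mathcal Z$, freezing changes the left-hand side of \eqref{eq:annealed} by at most $1/m\le\beta$. Every non-constant vector can be shifted and scaled to be as in Step 2, so
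\begin{equation}\label{eq:J}
\Cov(h_J,h_{J'})\le C\beta\Var(h_J)\qquad\text{for all }h\in\R^q.
\end{equation}
The covariance is non-increasing in $\zeta$ by Lemma~\ref{lem:poisson}(a). After adjusting the constants, \eqref{eq:J} therefore holds for all $\zeta$. In particular,
\begin{equation}\label{eq:tie}
\Prob(J=J'=i)\le\pi_i^2+C\beta\pi_i\le C\beta\pi_i.
\end{equation}

\medskip\noindent\emph{Step 4: removing the atoms.} We break the ties in each atom with a different order statistic. Let $t_i=4^mm^{6i}$ for $0\le i\le q$, let $n_i=t_i/2$, and put
\[
T=J+\exp(-\Gamma_{n_J}).
\]
The second summand lies in $(0,1)$, so $T$ is non-increasing in $(\Gamma_1,\Gamma_2,\dots)$. Its distribution is continuous because that of each $\Gamma_{n_i}$ is. Since $q\log m=o(m)$, we have $t_q\le8^m$ for large $m$, and hence $T\in\mathcal T_{8^m}$. By \eqref{eq:diag}, it suffices to show that $[F]_\zeta^2\le C\beta$ for every $F=h_J(\Gamma_{n_J})$ with $\E F=0$ and $\|F\|_2=1$, where now $h_1,\dots,h_q$ are measurable functions.

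For $1\le i\le q$, let
\[
A_i=\{|N(t_{i-1})-t_{i-1}|\le m\sqrt{t_{i-1}}\},\qquad V_i=[n_i-m\sqrt{n_i},\,n_i+m\sqrt{n_i}]\subset(t_{i-1},t_i].
\]
The event $B=\bigcup_i(A_i^c\cup\{\Gamma_{n_i}\notin V_i\})$ is covered by $4q$ events as in Lemma~\ref{lem:far}, each with $|\sqrt n-\sqrt t|\ge m/3$. Since $\zeta\ge m^{-1/2}$, every square-integrable $G$ that vanishes outside $B$ satisfies
\begin{equation}\label{eq:bad}
[G]_\zeta\le4q\exp(-m^{3/2}/18)\|G\|_2\le\|G\|_2/m.
\end{equation}

Let $\mathcal G_i$ be generated by the restriction of $\eta$ to $(0,t_i]$, and note that $J$ is $\mathcal G_0$-measurable. Given $\mathcal G_{i-1}$, on the event $A_i\cap\{N(t_{i-1})=\nu\}$, the variable $\Gamma_{n_i}$ has density
\[
\varphi_{i,\nu}(v)=\frac{(v-t_{i-1})^{n_i-\nu-1}e^{-(v-t_{i-1})}}{(n_i-\nu-1)!},\qquad v>t_{i-1}.
\]
For $v\in V_i$ and $|\nu-t_{i-1}|\le m\sqrt{t_{i-1}}$, we have
\[
\frac{\varphi_{i,\nu}(v)}{\varphi_{i,\nu+1}(v)}=\frac{v-t_{i-1}}{n_i-\nu-1}=1+O(m/\sqrt{n_i}).
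\]
Write $\varphi_i=\varphi_{i,t_{i-1}}$. Multiplying at most $m\sqrt{t_{i-1}}$ of these ratios, and using $m^2\sqrt{t_{i-1}/n_i}=\sqrt2/m$, we find that $\varphi_{i,\nu}=\{1+O(1/m)\}\varphi_i$ on $V_i$, uniformly in $i$ and in these $\nu$. Put
\[
\alpha_i=\int_{V_i}h_i\varphi_i\diff v,\qquad\sigma_i^2=\int_{V_i}h_i^2\varphi_i\diff v,\qquad F_i=F\,\ind(\{J=i\}\cap A_i\cap\{\Gamma_{n_i}\in V_i\}).
\]
Then $|\alpha_i|\le\sigma_i$, the variable $F_i$ is $\mathcal G_i$-measurable, and
\begin{equation}\label{eq:cond}
\begin{aligned}
\E[F_i\mid\mathcal G_{i-1}]&=\ind(\{J=i\}\cap A_i)\,\{\alpha_i+O(\sigma_i/m)\},\\
\E[F_i^2\mid\mathcal G_{i-1}]&=\ind(\{J=i\}\cap A_i)\,\sigma_i^2\,\{1+O(1/m)\}.
\end{aligned}
\end{equation}
By Chebyshev's inequality, $\Prob(A_i^c)\le m^{-2}\le\pi_i/2$. Since $\sum_i\E F_i^2\le1$, the second line of \eqref{eq:cond} implies $\sum_i\pi_i\sigma_i^2\le C$.

Let $d_i=F_i-\E[F_i\mid\mathcal G_{i-1}]$, and decompose $F=\alpha_J+\sum_id_i+\Delta$, where
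\[
\Delta=\Big(F-\sum_iF_i\Big)-\sum_i\alpha_i\ind(\{J=i\}\setminus A_i)+\sum_i\big(\E[F_i\mid\mathcal G_{i-1}]-\alpha_i\ind(\{J=i\}\cap A_i)\big).
\]
The first two terms of $\Delta$ vanish outside $B$ and have $L^2$-norm at most $C$. The third has $L^2$-norm at most $C/m$. Hence $[\Delta]_\zeta\le C/m$ by \eqref{eq:bad}. It follows that $|\E\alpha_J|=|\E\Delta|\le C/m$, and \eqref{eq:J} gives $[\alpha_J]_\zeta^2\le C\beta$.

Finally, the restrictions of $(\eta,\eta')$ to disjoint intervals are independent. For a function of $\eta$, conditioning on the restriction of both processes to $(0,t_i]$ is therefore the same as conditioning on $\mathcal G_i$, and likewise for $\eta'$. Thus $\E[d_id_j']=0$ for $i\ne j$. The conditional Cauchy--Schwarz inequality, \eqref{eq:cond} and \eqref{eq:tie} now yield
\[
\Big[\sum_id_i\Big]_\zeta^2=\sum_i\E[d_id_i']\le2\sum_i\sigma_i^2\,\Prob(J=J'=i)\le C\beta.
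\]
The triangle inequality gives $[F]_\zeta^2\le C\beta$, as required.
\end{proof}

\section{An application to the sliding blocks method}
\label{sec:var}

For $T\in\Tk$, the best constant in the variance inequality is
\[
K(T):=\sup_h\frac{\sigma^2_\sbl(h(T))}{\sigma^2_\dbl(h(T))}.
\]
The argument of \citet[Theorem 3.1]{BucSta24} shows that
\begin{equation}\label{eq:K}
K(T)\le2\int_0^1R_\zeta(T)\diff\zeta\le1.
\end{equation}
For $F=\ind(\Gamma_1>u)$, one has $\Corr(F,F')=(e^{(1-\zeta)u}-1)/(e^u-1)$. Letting $u\downarrow0$ shows that $K(T)=1$ for the block maximum. For general $T$, integrating Theorem~\ref{theo:corr}(a) gives a lower bound of order $(\log\log k)^2/\log k$ only. The correct order is larger.

\begin{theorem}\label{theo:var}
For all $k\ge1$ and all $T\in\Tk$,
\[
K(T)\ge\frac{\sigma^2_\sbl(f)}{\sigma^2_\dbl(f)}\ge\frac1{\sqrt{12\log(256k)}},
\]
where $f$ is the indicator that $T$ exceeds its median. Conversely, for each $k\ge2$, there exists $T\in\Tk$ with $K(T)\le C/\sqrt{\log k}$.
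\end{theorem}

The reason is a trade-off between small and large shifts: if the correlation of a monotone statistic drops quickly near $\zeta=0$, then its linear part $(1-\zeta)W_1$ must be large. The first step of the proof is a Poisson version of a semigroup argument of \citet{Led94}. The gradient estimate in it also appears in \citet[Theorem 4.1]{NPY20}.

\begin{proof}
Let $\tau=\int_0^\infty D_uf\diff u$, $\Lambda=\E\sqrt\tau$ and $W=\int_0^\infty a(u)^2\diff u$. Applying Lemma~\ref{lem:poisson}(b) to $\chi'$, conditionally on $\omega$, gives
\[
\zeta\int_0^\infty\big(\E[D_uf(\eta')\mid\omega]\big)^2\diff u\le\Var(f'\mid\omega)\le\frac14.
\]
Moreover, $\int(D_uf)^2\diff u=\tau$ by \eqref{eq:mono}. Lemma~\ref{lem:poisson}(a) and the Cauchy--Schwarz inequality in $u$ hence yield
\[
-\frac{\mathrm d}{\mathrm d\zeta}\kappa_f(\zeta)=\E\int_0^\infty D_uf(\eta)\,\E[D_uf(\eta')\mid\omega]\diff u\le\frac\Lambda{2\sqrt\zeta}.
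\]
Thus $\kappa_f(\zeta)\ge1/4-\Lambda\sqrt\zeta$, and $\zeta=1$ shows that $\Lambda\ge1/4$. We also have $\kappa_f(\zeta)\ge(1-\zeta)W\ge0$. Integrating the two bounds, we obtain
\begin{equation}\label{eq:two}
\sigma^2_\sbl(f)\ge2\int_0^{1/(16\Lambda^2)}\Big(\frac14-\Lambda\sqrt\zeta\Big)\diff\zeta=\frac1{96\Lambda^2},\qquad\sigma^2_\sbl(f)\ge W.
\end{equation}

By \eqref{eq:mono}, $\Prob(\tau>u)=a(u)\le1\wedge(k/u)$ for almost every $u$. Split the next integral at $1/256$ and $256k^2$, and apply the Cauchy--Schwarz inequality to the middle part:
\[
\Lambda=\int_0^\infty\frac{a(u)}{2\sqrt u}\diff u\le\frac1{16}+\frac12\sqrt{2W\log(256k)}+\frac1{16}.
\]
Since $1/8\le\Lambda/2$, it follows that $\Lambda^2\le2W\log(256k)$. Multiplying the inequalities in \eqref{eq:two} gives $\{\sigma^2_\sbl(f)\}^2\ge1/\{192\log(256k)\}$. As $\sigma^2_\dbl(f)=1/4$, this is the asserted lower bound.

For the converse, we may assume that $k$ is large, because $K(T)\le1$. Take $T$ from Proposition~\ref{prop:ex} with $m=\lfloor\log_8k\rfloor$ and $w=m^{1/4}$. By \eqref{eq:K},
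\[
K(T)\le C\int_0^1\Big(e^{-cw\sqrt\zeta}+\frac{w^2}m\Big)\diff\zeta\le C\Big(\frac1{w^2}+\frac{w^2}m\Big)\le\frac C{\sqrt{\log k}}.\qedhere
\]
\end{proof}

Thus, for sliding blocks to reduce the variance by a factor $A\ge1$ for all test functions, a statistic in $\Tk$ needs $k\ge e^{A^2/12}/256$ order statistics, and $e^{CA^2}$ of them suffice. Uniformity in $h$ matters here: for $\ind(\Gamma_1>u)$, the variance ratio tends to zero as $u\to\infty$. Monotonicity matters as well. The nearly balanced two-valued statistic $F=(-1)^{N(k/2)\wedge k}$ depends on $\Gamma_1,\dots,\Gamma_k$ only and satisfies $\kappa_F(\zeta)=e^{-2k\zeta}+O(e^{-ck})$, so its variance ratio is of order $1/k$.

The statistics in Proposition~\ref{prop:ex} establish sharpness and are not proposed for practical use. We also make no claim for time series with clustered extremes, where the limit of the $k\ge2$ largest observations is in general not given by \eqref{eq:model}; see \citet{BucHau25}.

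\begin{thebibliography}{99}

\bibitem[Benjamini et~al.(1999)]{BKS99}
Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90:5--43.

\bibitem[B\"ucher and Haufs(2025)]{BucHau25}
B\"ucher, A. and Haufs, E. (2025). Extreme value analysis based on blockwise top-two order statistics. arXiv:2502.15036.

\bibitem[B\"ucher and Staud(2024)]{BucSta24}
B\"ucher, A. and Staud, T. (2024). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. arXiv:2409.08661.

\bibitem[Chang and Chen(2024)]{ChaChe24}
Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.

\bibitem[de~Haan and Ferreira(2006)]{DehFer06}
de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Dembo et~al.(2001)]{DKS01}
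Dembo, A., Kagan, A., and Shepp, L.~A. (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 7:343--350.

\bibitem[Kahn et~al.(1988)]{KKL88}
Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. In \emph{Proc. 29th FOCS}, pages 68--80.

\bibitem[Keller(2011)]{Kel11}
Keller, N. (2011). On the influences of variables on Boolean functions in product spaces. \emph{Combin. Probab. Comput.}, 20:83--102. arXiv:0905.4216.

\bibitem[Last et~al.(2021)]{LPY21}
Last, G., Peccati, G., and Yogeshwaran, D. (2021). Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180.

\bibitem[Last and Penrose(2018)]{LasPen18}
Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Ledoux(1994)]{Led94}
Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.}, 118:485--510.

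\bibitem[Lin et~al.(2016)]{Lin16}
Lin, G.~D., Lai, C.-D., and Govindaraju, K. (2016). Correlation structure of the Marshall--Olkin bivariate exponential distribution. \emph{Stat. Methodol.}, 29:1--9.

\bibitem[Marshall and Olkin(1967)]{MarOlk67}
Marshall, A.~W. and Olkin, I. (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.}, 62:30--44.

\bibitem[Mossel and O'Donnell(2003)]{MosODo03}
Mossel, E. and O'Donnell, R. (2003). On the noise sensitivity of monotone functions. \emph{Random Structures Algorithms}, 23:333--350.

\bibitem[Nourdin et~al.(2020)]{NPY20}
Nourdin, I., Peccati, G., and Yang, X. (2020). Restricted hypercontractivity on the Poisson space. \emph{Proc. Amer. Math. Soc.}, 148:3617--3632. arXiv:1904.08211.

\bibitem[Smith(1986)]{Smi86}
Smith, R.~L. (1986). Extreme value theory based on the $r$ largest annual events. \emph{J. Hydrol.}, 86:27--43.

\bibitem[Talagrand(1996)]{Tal96}
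Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16:243--258.

\bibitem[Weissman(1978)]{Wei78}
Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.}, 73:812--815.

\bibitem[Wu(2000)]{Wu00}
Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields}, 118:427--438.

\bibitem[Yu(2008)]{Yu08}
Yu, Y. (2008). On the maximal correlation coefficient. \emph{Statist. Probab. Lett.}, 78:1072--1075.

\bibitem[Zou et~al.(2021)]{Zou21}
Zou, N., Volgushev, S., and B\"ucher, A. (2021). Multiple block sizes and overlapping blocks for multivariate time series extremes. \emph{Ann. Statist.}, 49:295--320.

\end{thebibliography}

\end{document}
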